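\documentclass[11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ImPart}{\operatorname{Im}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Nm}{\operatorname{Nm}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\Flip}{\mathsf X}
\newcommand{\one}{\mathbf 1}
\newcommand{\PSPACE}{\mathsf{PSPACE}}

\title[Cayley--Dickson division]{The complexity of division in the standard
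Cayley--Dickson tower}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 17-08; Secondary 68Q17, 68W30, 15A15}
\keywords{Cayley--Dickson algebras, division, zero divisors, sparse linear
systems, quasilinear reductions, PSPACE-completeness}

\begin{document}

\begin{abstract}
Let $A_n$ be the Cayley--Dickson algebra of dimension $N:=2^n$ with all doubling
parameters $-1$, over a field of characteristic different from $2$. Lemley
showed that a product in $A_n$ costs $O(N\log N)$ operations. This paper shows
that division, that is, solving $ax=b$, is equivalent up to polylogarithmic
factors to solving an arbitrary nonsingular sparse linear system in exact
arithmetic. Every square matrix $M$ of order at most $s$ with at most $s$
nonzero entries is encoded by one element $a$ in dimension $N=O(s\log^2s)$. A
single division by $a$ solves a system with matrix $M$, and the annihilator of
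$a$ has dimension exactly $16\dim\ker M$. The same construction shows that it is
$\PSPACE$-complete to decide whether an integer combination of basis elements,
with indices written in binary, is a zero divisor. Both results hold in
particular over $\R$ and over finite fields of odd characteristic.
\end{abstract}

\maketitle

\section{Introduction}

The standard Cayley--Dickson tower over a field $F$ of characteristic different
from $2$ is the sequence of algebras $A_0=F,A_1,A_2,\ldots$ obtained by repeated
doubling with parameter $-1$. The algebra $A_n$ has dimension $N:=2^n$, a
standard basis $e_0,\ldots,e_{N-1}$, and a quadratic form $q(a)=a\bar a$. Over
$\R$ the tower passes through the complex numbers, quaternions, octonions, and
sedenions \cite{Sch54}. Lemley \cite{Lem26a} recently lowered the cost of a
product in $A_n$ from quadratic to $O(N\log N)$ operations, and then carried
this bound over to the associated loop algebras \cite{Lem26b}.

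For integers, power series, and matrices, fast multiplication brings fast
division with it. The same is true in $A_n$ for $n\le3$, where the solution of
$ax=b$ is $\bar ab/q(a)$ whenever $q(a)\ne0$. From the sedenions onward the
alternative law fails, and so does this formula. Division then means solving a
linear system whose matrix is the left multiplication $L_a\colon x\mapsto ax$.
Biss, Christensen, Dugger, and Isaksen call this the cancellation problem, and
they treat it over $\R$ by diagonalizing $L_{\bar a}L_a$ \cite{BCDI09}. Over a
finite field, Lemley's algorithm combined with Wiedemann's method \cite{Wie86}
divides in about $N^2$ operations. The matrix $L_a$ has only $N$ parameters and
a simple recursive description, so it is natural to ask whether division is
quasilinear as well.

Division by a nonzero element is always possible unless that element is a
\emph{zero divisor}, meaning that its annihilator $\ker L_a$ is nonzero. The
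description of these elements is a central problem about the higher algebras.
Over $\R$, Moreno described the zero divisors of the sedenions \cite{Mor98}.
Biss, Dugger, and Isaksen found the possible dimensions of annihilators and
studied the largest ones \cite{BDI08}, in work continued with Christensen
\cite{BCDI07}. Zhilina treats zero divisors with alternative components over
general fields \cite{Zhi26}, and Koebisu factors $\det L_a$ for $n=4$ and $n=5$
\cite{Koe25,Koe26}. No general description is known. The complexity of division,
and of recognizing zero divisors, as $n$ grows appears not to have been
determined.

The closest precedents for the results below concern other families of matrices.
Kyng and Zhang showed that several structured classes of real linear systems are
as hard as general ones \cite{KZ17}, and Chen, Gao, Huang, Peng, and Wang proved
results of this kind for graph-structured systems over finite fields
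\cite{CGHPW21}. In those families the underlying graph is part of the input. In
$A_n$ the multiplication table is fixed, and only the coordinates of one element
can be chosen.

The main contribution of this paper is that these coordinates suffice to encode
any matrix, exactly and with polylogarithmic overhead. An \emph{operation} means
an arithmetic operation or a zero test in $F$, or an operation on indices of
logarithmic length. A \emph{sparse matrix of size $s$}, where $s\ge2$, is a
square matrix of order at most $s$ given by a list of at most $s$ entries, all
other entries being zero.

\begin{theorem}\label{thm:main}
Let $F$ be a field of characteristic different from $2$, and let $M$ be a sparse
matrix of size $s$ and order $r$ over $F$. There are an integer $n$ with
\[
N=2^n=O(s\log^2s)\,,
\]
an element $a$ of the standard algebra $A_n$ with $q(a)\ne0$, and $F$-linear
maps $\In\colon F^r\to A_n$ and $\Out\colon A_n\to F^r$ with the following
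properties.
\begin{enumerate}
\item[\textup{(i)}] $\det L_a=2^\nu q(a)^4(\det M)^{16}$ for an integer $\nu$.
\item[\textup{(ii)}] $\dim\ker L_a=16\dim\ker M$.
\item[\textup{(iii)}] If $M$ is invertible, then
$M^{-1}=\Out\circ L_a^{-1}\circ\In$.
\end{enumerate}
The integers $n$ and $\nu$ and the two maps depend only on $r$ and the positions
of the listed entries. The element $a$ can be computed, and each map applied, in
$O(N\log N)$ operations.
\end{theorem}

Quasilinear multiplication gives a reduction in the opposite direction, so the
two problems have the same exponent. Here $\widetilde O$ suppresses
polylogarithmic factors.

\begin{theorem}\label{thm:equivalence}
Let $F$ be a field of characteristic different from $2$, and let $\alpha\ge1$.
Equations $ax=b$ in the standard algebra $A_n$, with $L_a$ invertible, can be
solved in $\widetilde O(N^\alpha)$ operations if and only if linear systems with
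an invertible sparse matrix of size $s$ can be solved in
$\widetilde O(s^\alpha)$ operations. The same equivalence holds between
recognizing zero divisors and recognizing singular sparse matrices, and between
computing $\dim\ker L_a$ and computing the rank of a sparse matrix. Each
equivalence holds for deterministic and for randomized algorithms.
\end{theorem}

A subquadratic division algorithm over a finite field of odd characteristic
would therefore solve all nonsingular sparse systems over that field in
subquadratic time, which is a well-known open problem; see \cite{CGHPW21}. No
unconditional lower bound for division is claimed.

The encoding also carries succinctly described matrices to elements with few
nonzero coordinates. This determines the complexity of the zero-divisor problem
for elements written in the customary way, such as $e_1+e_{10}$.

\begin{theorem}\label{thm:pspace}
Fix a field $F$ of characteristic different from $2$, for instance $F=\R$. The
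following problem is $\PSPACE$-complete under polynomial-time many-one
reductions. Given $n$ in unary, and indices $j_1,\ldots,j_k<2^n$ and integers
$c_1,\ldots,c_k$ in binary, decide whether $c_1e_{j_1}+\cdots+c_ke_{j_k}$ is a
zero divisor in the standard algebra $A_n$ over $F$.
\end{theorem}

Thus, unless $\mathsf{NP}=\PSPACE$, no description of the zero divisors in the
tower can supply certificates that are checkable in time polynomial in the
length of such an input.

The proofs start from the change of coordinates behind Lemley's two-call
recursion. Its algebraic form goes back to Zorn \cite{Zor31} and to Brown and
Hopkins \cite{BH92}, and is not claimed as new. Two steps of this recursion
reduce $L_a$ to an operator of the form $y\mapsto y-u\times(v\times y)$. In the
coordinates given by the remaining steps, $v$ can be chosen to act as a weighted
adjacency matrix of a hypercube. The element $u$ is built from one isotropic
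sedenion. It deletes or reweights arbitrary vertices of the hypercube, and
isotropy makes its other effects nilpotent. An arbitrary sparse matrix is then
simulated on the surviving vertices. This last step uses three known devices:
permutation networks \cite{Ben64,Wak68}, addition by products of $2\times2$
transfer matrices \cite{BIZ18}, and a clock register as in the Feynman--Kitaev
construction \cite{KSV02}.

Section~\ref{sec:split} treats the top two levels of the recursion, and
Section~\ref{sec:tree} treats the remaining levels. Section~\ref{sec:encoding}
proves Theorem~\ref{thm:main}. Section~\ref{sec:complexity} proves
Theorems~\ref{thm:equivalence} and~\ref{thm:pspace} and relates $\det L_a$ to
matrix multiplication. Sections~\ref{sec:outlook} and~\ref{sec:disclosures}
contain open questions and disclosures.

\section{Split coordinates and left multiplication}
\label{sec:split}

Throughout, $F$ is a field of characteristic different from $2$. Put $A_0:=F$,
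with trivial conjugation, and $A_n:=A_{n-1}\oplus A_{n-1}$, with
\begin{equation}\label{eq:product}
\overline{(a,b)}:=(\bar a,-b)\,,\qquad
(a,b)(c,d):=(ac-\bar db,\;da+b\bar c)\,.
\end{equation}
The standard basis of $A_n$ lists that of the first summand and then that of the
second. Let $\langle\cdot,\cdot\rangle$ be the bilinear form for which it is
orthonormal, so that $q(x)=\langle x,x\rangle$. Let $V_n$ be the span of
$e_1,\ldots,e_{N-1}$, and let $\ImPart\colon A_n\to V_n$ delete the coordinate
of $e_0=1$. For $X,Y\in V_n$, the alternating product $X\times Y:=(XY-YX)/2$
lies in $V_n$, and
\begin{equation}\label{eq:scalar-imaginary}
(\alpha+X)(\beta+Y)
=\bigl(\alpha\beta-\langle X,Y\rangle\bigr)+\alpha Y+\beta X+X\times Y
\end{equation}
for scalars $\alpha,\beta$ \cite[Proposition~2.4]{Lem26a}. Write
$\ad_XY:=X\times Y$.

Let $S:=F[T]/(T^2+1)$, and let $\iota$ be the class of $T$. This ring is a field
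or is isomorphic to $F\times F$, and in both cases $2$, $\iota$, and $1\pm\iota$
are units. Let $\sigma$ be the $F$-automorphism $\iota\mapsto-\iota$, and put
$\Nm(c):=c\,\sigma(c)$. An endomorphism of a free $S$-module with determinant
$c$ has determinant $\Nm(c)$ as an $F$-linear map. The products and the pairing
are extended $S$-bilinearly to $A_n^S:=A_n\otimes_FS$ and
$V_n^S:=V_n\otimes_FS$, on which $\sigma$ acts through the standard coordinates.
Put $h(X):=\langle X,\sigma X\rangle\in F$.

For $n\ge1$, every $X\in V_n^S$ is uniquely $(u,\gamma+u')$ with
$u,u'\in V_{n-1}^S$ and $\gamma\in S$. Its \emph{split coordinates} are
\begin{equation}\label{eq:split}
X_0:=u+\iota u'\,,\qquad X_*:=\iota\gamma\,,\qquad X_1:=u-\iota u'\,.
\end{equation}
They identify $V_n^S$ with $V_{n-1}^S\oplus S\oplus V_{n-1}^S$, and the element
with these coordinates is written $[X_0,X_*,X_1]$.

\begin{lemma}[Split product]\label{lem:split}
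For $n\ge1$ and $X,Y\in V_n^S$,
\begin{equation}\label{eq:split-product}
\begin{aligned}
(X\times Y)_0&=X_1\times Y_1+Y_*X_0-X_*Y_0\,,\\
(X\times Y)_1&=X_0\times Y_0-Y_*X_1+X_*Y_1\,,\\
(X\times Y)_*&=\tfrac12\bigl(\langle X_0,Y_1\rangle
  -\langle X_1,Y_0\rangle\bigr)\,,\\
\langle X,Y\rangle&=\tfrac12\bigl(\langle X_0,Y_1\rangle
  +\langle X_1,Y_0\rangle\bigr)-X_*Y_*\,.
\end{aligned}
\end{equation}
Moreover, $\langle X,X\times Y\rangle=0$ and
\begin{equation}\label{eq:h}
h(X)=\tfrac12\bigl(h(X_0)+h(X_1)\bigr)+\Nm(X_*)\,.
\end{equation}
\end{lemma}

\begin{proof}
The case $n=1$ is immediate. For $n\ge2$, let $X=(u,\gamma+u')$ and
$Y=(v,\delta+v')$, and put $D:=u\times v-u'\times v'$ and
$H:=u\times v'+u'\times v$. By \cite[Proposition~3.1]{Lem26a} with parameter
$-1$,
\[
X\times Y=\bigl(D-\delta u'+\gamma v',\;
\langle u',v\rangle-\langle v',u\rangle+\delta u-\gamma v-H\bigr)\,.
\]
Since $X_0\times Y_0=D+\iota H$ and $X_1\times Y_1=D-\iota H$, taking split
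coordinates gives the first two formulas. The next two follow by expanding the
pairings. Substituting all four gives
\[
\langle X,X\times Y\rangle
=\tfrac12\bigl(\langle X_0,X_0\times Y_0\rangle
+\langle X_1,X_1\times Y_1\rangle\bigr)\,,
\]
which vanishes by induction. Finally,
$\sigma X=[\sigma X_1,-\sigma X_*,\sigma X_0]$, which gives \eqref{eq:h}.
\end{proof}

If $x=\beta+Y\in A_n$ has coordinates in $F$, then $Y_*\in\iota F$ and
$Y_1=\sigma Y_0$. Hence
\[
\psi_0(x):=(\beta-Y_*,\,Y_0)\,,\qquad\psi_1(x):=(\beta+Y_*,\,Y_1)
\]
define $F$-linear bijections $A_n\to S\oplus V_{n-1}^S$ with
$\psi_1=\sigma\circ\psi_0$. The first step of the next proof is a coordinate
form of the conjugate-linearity of $L_a$ used in \cite{BDI08,BCDI09}.

\begin{proposition}[The top two levels]\label{prop:top}
Let $n\ge3$ and $u,v\in V_{n-2}^S$. Put
\[
z:=[-u,1,v]\in V_{n-1}^S\,,\qquad a:=[z,0,\sigma z]\,,\qquad
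\Delta:=I-\ad_u\ad_v\,,
\]
where $\Delta$ acts on $V_{n-2}^S$. Then $a$ has coordinates in $F$, and
$q(a)=1+\frac12h(u)+\frac12h(v)$. Moreover, the following hold.
\begin{enumerate}
\item[\textup{(i)}] $\det L_a=q(a)^4\Nm(\det\Delta)$.
\item[\textup{(ii)}] If $q(a)\ne0$, then $\dim_F\ker L_a=\dim_F\ker\Delta$.
\item[\textup{(iii)}] Suppose that $L_a$ is invertible and that $f\in V_{n-2}^S$
satisfies $\langle u,f\rangle=0$. If $ax=\psi_1^{-1}(0,[0,0,f])$ and
$\psi_0(x)=(\xi,Z)$, then $Z_1-\Delta^{-1}f\in Sv$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $w:=\sigma z$. If $z=z'+\iota z''$ with $z',z''\in V_{n-1}$, then
$a=(z',z'')$. Also $q(a)=\langle z,w\rangle=h(z)$, which has the stated value by
\eqref{eq:h}.

For $x=\beta+Y$, formula \eqref{eq:scalar-imaginary} gives
$ax=-\langle a,Y\rangle+\beta a+a\times Y$. By \eqref{eq:split-product}, it
follows that $\psi_1(ax)=\Lambda\psi_0(x)$ for the $S$-linear map
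\[
\Lambda(\xi,Z):=\bigl(-\langle w,Z\rangle,\;z\times Z+\xi w\bigr)\,.
\]
The $F$-determinant of $\sigma$ on $S\oplus V_{n-1}^S$ is $(-1)^{N/2}=1$, so
$\det L_a=\Nm(\det\Lambda)$.

On the source of $\Lambda$ use the coordinates $(\xi,y,y',\lambda)$ defined by
$Z=\lambda z+[y',0,y]$. On the target use the coordinates
\[
(\xi',Z')\longmapsto
\bigl(\langle z,Z'\rangle,\;Z'_1-u\times Z'_0,\;Z'_0,\;\xi'\bigr)\,.
\]
Since $z_*=1$, the form $\langle z,Z'\rangle$ is $-Z'_*$ plus terms in $Z'_0$
and $Z'_1$. Both coordinate systems therefore differ from the split coordinates
by a map of determinant $\pm1$. Now $z\times z=0$ and
$\langle z,z\times Z\rangle=0$, while \eqref{eq:split-product} gives
\[
(z\times Z)_0=v\times y-y'\,,\qquad(z\times Z)_1=y-u\times y'\,.
\]
Thus $\Lambda$ sends $(\xi,y,y',\lambda)$ to the point with coordinates
\[
\begin{gathered}
q(a)\xi\,,\qquad\Delta y+\xi(w_1-u\times w_0)\,,\\
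-y'+v\times y+\xi w_0\,,\qquad-q(a)\lambda-\langle w,[y',0,y]\rangle\,.
\end{gathered}
\]
This map is block triangular with diagonal blocks $q(a)$, $\Delta$, $-I$, and
$-q(a)$, which proves (i) and (ii). In (iii), both $q(a)$ and $\Delta$ are
invertible by (i). Since
$\langle z,[0,0,f]\rangle=-\frac12\langle u,f\rangle=0$, the target coordinates
of $(0,[0,0,f])$ are $(0,f,0,0)$. Hence $\xi=0$ and $y=\Delta^{-1}f$, and
$Z_1=y+\lambda v$.
\end{proof}

\begin{remark}
For $n=4$, the product on $V_2$ is the ordinary cross product, and
$\det\Delta=(1+\langle u,v\rangle)^2=\langle z,z\rangle^2$. Over $\R$, the
element $a=(z',z'')$ is therefore a zero divisor exactly when $z'$ and $z''$ are
orthogonal and of equal length, in agreement with \cite{Mor98}.
\end{remark}

\section{Tree matrices inside left multiplication}
\label{sec:tree}

\subsection{Tree coordinates}

Let $Q_d:=\{0,1\}^d$, with addition modulo $2$ and unit vectors $\one_j$. Two
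vertices are adjacent when they differ in one bit. For $p\in Q_d$, let $|p|$ be
the number of ones in $p$, and let $p_{<j}$ consist of its first $j-1$ bits. Let
$p^{[j]}$ be the result of complementing the bits $j,\ldots,d$, and put
$\neg p:=p^{[1]}$.

Put $B:=V_4^S$, and apply \eqref{eq:split} to $X\in V_{d+4}^S$ repeatedly, so
that $X_{p0}:=(X_p)_0$, $X_{p1}:=(X_p)_1$, and $X_{p*}:=(X_p)_*$. After $d$
rounds, $X$ is described by its \emph{scalars} $X_{p*}\in S$, for $p\in Q_j$ and
$0\le j<d$, and its \emph{leaves} $X_p\in B$, for $p\in Q_d$. These are the
\emph{tree coordinates} of $X$. Each round costs $O(2^d)$ operations, so
conversion to or from the standard coordinates costs $O(d2^d)$. Let $\mathcal T$
consist of the elements whose leaves vanish, and let $\mathcal B$ consist of
those whose scalars vanish. Then $V_{d+4}^S=\mathcal T\oplus\mathcal B$.

\begin{lemma}[Products in tree coordinates]\label{lem:tree}
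The following hold in $V_{d+4}^S$.
\begin{enumerate}
\item[\textup{(i)}] $\mathcal T\times\mathcal T\subseteq\mathcal T$ and
$\langle\mathcal T,\mathcal B\rangle=0$.
\item[\textup{(ii)}] If $v\in\mathcal T$ and $y\in\mathcal B$, then
$v\times y\in\mathcal B$, and for $p\in Q_d$,
\[
(v\times y)_{\neg p}=\sum_{j=1}^d(-1)^{p_j}\,v_{p_{<j}*}\;y_{p^{[j]}}\,.
\]
\item[\textup{(iii)}] If $u,y\in\mathcal B$, then
$(u\times y)_p=u_{\neg p}\times y_{\neg p}$ for $p\in Q_d$. The scalars of
$u\times y$ and the pairing $\langle u,y\rangle$ are linear combinations of
pairings between a leaf of $u$ and a leaf of $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use induction on $d$, the case $d=0$ being trivial. Part (i) is read off from
\eqref{eq:split-product}, and so is part (iii), where $u_*=y_*=0$. In part (ii),
$(v\times y)_*=0$ by (i). Since $y_*=0$, the first two formulas of
\eqref{eq:split-product} become
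\[
(v\times y)_{1-p_1}=v_{p_1}\times y_{p_1}+(-1)^{p_1}v_*\,y_{1-p_1}\,.
\]
Take the leaf indexed by the complement of $(p_2,\ldots,p_d)$. The second
summand gives the term $j=1$, and the first gives the other terms by induction.
\end{proof}

The \emph{Walsh coefficients} of a function $\phi$ on $Q_j$ are the values
$2^{-j}\sum_p(-1)^{c\cdot p}\phi(p)$ for $c\in Q_j$. The next lemma is needed
only for Theorem~\ref{thm:pspace}.

\begin{lemma}[Return to standard coordinates]\label{lem:walsh}
Let $X\in V_{d+4}^S$, and write the index of a standard coordinate with $d+4$
binary digits. For $c\in Q_j$ with $j<d$, the coordinate with index
$c\,1\,0\cdots0$ is $\iota^{-|c|-1}$ times the Walsh coefficient at $c$ of
$p\mapsto X_{p*}$. For $c\in Q_d$, the $15$ coordinates whose index is $c$
followed by a nonzero word form $\iota^{-|c|}$ times the Walsh coefficient at
$c$ of $p\mapsto X_p$. These are all the standard coordinates of $X$.
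\end{lemma}

\begin{proof}
For $c\in Q_j$, let $X^{(c)}\in A_{d+4-j}^S$ be the block of coordinates whose
index begins with $c$. Induction on $j$ from \eqref{eq:split} gives
\[
X_p=\sum_{c\in Q_j}(-1)^{c\cdot p}\iota^{|c|}\ImPart X^{(c)}\qquad(p\in Q_j)\,.
\]
Thus $\iota^{|c|}\ImPart X^{(c)}$ is the Walsh coefficient at $c$ of
$p\mapsto X_p$. For $j=d$ this is the second assertion, and for $j<d$ its
$*$-component is the first. Every nonzero index has one of the two stated forms.
\end{proof}

\subsection{An isotropic sedenion}

By Lemma~\ref{lem:tree}(iii), an element of $\mathcal B$ acts on each leaf
separately, apart from terms that come from pairings. To control those terms,
all its leaves will be multiples of an element that is orthogonal to itself but
does not act nilpotently.

\begin{lemma}\label{lem:eta}
Let $\eta:=[e_1,0,\iota e_2]\in B$, where $e_1,e_2\in V_3$. Then
$\langle\eta,\eta\rangle=0$ and $h(\eta)=1$. There is an orthogonal
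decomposition $B=B'\oplus B''$ into $\ad_\eta$-invariant free submodules with
the following properties.
\begin{enumerate}
\item[\textup{(i)}] $B'$ has a basis of $8$ eigenvectors of $\ad_\eta$, two for
each of the eigenvalues $1$, $\iota$, $-1$, and $-\iota$.
\item[\textup{(ii)}] $\eta\in B''$ and $\ad_\eta^2B''\subseteq S\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The two values follow from Lemma~\ref{lem:split}. The module $V_3^S$ is the
orthogonal sum of $V_2^S$ and $\{(0,c):c\in A_2^S\}$. Let $B'$ consist of the
elements $[(0,c),0,(0,c')]$ with $c,c'\in A_2^S$. Let $B''$ consist of the
elements $[y,\lambda,y']$ with $y,y'\in V_2^S$ and $\lambda\in S$. These
submodules are complementary and orthogonal.

For $y\in V_2^S$, formula \eqref{eq:product} gives $y\times(0,c)=(0,cy)$. By
\eqref{eq:split-product}, $\ad_\eta$ therefore preserves $B'$ and acts on it by
$(c,c')\mapsto(\iota c'e_2,\,ce_1)$. Using $e_1e_2=e_3$ in the quaternions, it
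permutes a basis of $B'$ in the two cycles
\[
\begin{gathered}
(1,0)\mapsto(0,e_1)\mapsto(\iota e_3,0)\mapsto(0,\iota e_2)\mapsto(1,0)\,,\\
(e_1,0)\mapsto(0,-1)\mapsto(-\iota e_2,0)\mapsto(0,\iota e_3)\mapsto(e_1,0)\,.
\end{gathered}
\]
The Fourier matrix of order $4$ is invertible over $S$, which proves (i).

By \eqref{eq:split-product}, $B''$ is closed under $\times$, and its product and
pairing are those of $V_3^S$ in split coordinates. Compute in the octonion
algebra $A_3^S$, which is alternative \cite{Sch54}. There $\eta^2=0$, so
\eqref{eq:scalar-imaginary} and $\langle\eta,\eta\times y\rangle=0$ give
\[
0=\eta(\eta y)=-\langle\eta,y\rangle\eta+\eta\times(\eta\times y)
\]
for $y\in B''$. This proves (ii).
\end{proof}

\subsection{The determinant formula}

A matrix \emph{on} a set has its rows and columns indexed by that set, and
functions on the set are identified with diagonal matrices. Let $\Flip_j$ be the
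permutation matrix of $p\mapsto p+\one_j$.

\begin{definition}\label{def:tree}
A \emph{tree matrix} on $Q_d$ is a matrix
\[
K=\sum_{j=1}^d\gamma_j\Flip_j\,,
\]
where each function $\gamma_j\colon Q_d\to F$ depends only on the first $j-1$
bits.
\end{definition}

Let $g$ be the linear bijection of a cube given by $g(p)_j:=p_j+p_{j-1}$, with
the convention $p_0:=0$. It satisfies $g(p_{<j})=g(p)_{<j}$ and
$g(p^{[j]})=g(p)+\one_j$. Given a tree matrix $K$ and a function
$D\colon Q_d\to F$, define $u\in\mathcal B$ and $v\in\mathcal T$ by
\begin{equation}\label{eq:uv}
\begin{aligned}
u_{\neg p}&:=D(g(p))\,\eta&&(p\in Q_d)\,,\\
v_{p*}&:=-\iota\,(-1)^{p_{j-1}}\gamma_j(g(p))&&(p\in Q_{j-1},\ 1\le j\le d)\,.
\end{aligned}
\end{equation}
Let $a(D,K)\in A_{d+6}$ be the element that Proposition~\ref{prop:top}
associates with $u$ and $v$.

\begin{theorem}[Determinant formula]\label{thm:tree}
Let $d\ge1$ and $a:=a(D,K)$. Then $q(a)-2^{-d-1}\sum_pD(p)^2$ is independent of
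$D$, and the following hold.
\begin{enumerate}
\item[\textup{(i)}] $\det L_a=q(a)^4\det\bigl(I-(DK)^4\bigr)^4$.
\item[\textup{(ii)}] If $q(a)\ne0$, then
$\dim\ker L_a=4\dim\ker\bigl(I-(DK)^4\bigr)$.
\item[\textup{(iii)}] There are $F$-linear maps $\In_d$ and $\Out_d$, depending
only on $d$, such that $(I-DK)^{-1}=\Out_d\circ L_a^{-1}\circ\In_d$ whenever
$L_a$ is invertible.
\end{enumerate}
Computing $a$ and applying either map cost $O(d2^d)$ operations.
\end{theorem}

\begin{proof}
By \eqref{eq:h} and $h(\eta)=1$, one has $h(u)=2^{-d}\sum_pD(p)^2$, which gives
the assertion about $q(a)$.

Identify $\mathcal B$ with $S^{Q_d}\otimes B$ by associating with $y$ the
$B$-valued function $\tilde y$ for which $y_p=\iota^{|g(p)|}\tilde y(g(p))$. Fix
$p$ and write $c:=g(p)$. Then $(-1)^{p_j+p_{j-1}}=(-1)^{c_j}$ and
$\iota^{|c+\one_j|}=\iota(-1)^{c_j}\iota^{|c|}$, so Lemma~\ref{lem:tree}(ii)
gives
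\[
(v\times y)_{\neg p}
=\sum_{j=1}^d-\iota(-1)^{c_j}\gamma_j(c)\,\iota^{|c+\one_j|}\,
  \tilde y(c+\one_j)
=\iota^{|c|}(K\tilde y)(c)\,.
\]
Put $\Theta:=\ad_u\ad_v$. By Lemma~\ref{lem:tree}(iii),
\begin{equation}\label{eq:theta}
\Theta y-(DK\otimes\ad_\eta)y\in\mathcal T\qquad(y\in\mathcal B)\,,
\end{equation}
and this difference is zero if every leaf of $y$ is orthogonal to $\eta$.

In particular, $\mathcal B':=S^{Q_d}\otimes B'$ is invariant under $\Theta$,
which acts on it as $DK\otimes\ad_\eta$. Consider the complement
$\mathcal C:=\mathcal T\oplus(S^{Q_d}\otimes B'')$ and its submodule
$\mathcal E:=S^{Q_d}\otimes\eta$. Since $\langle\eta,\eta\rangle=0$ and
$\eta\times\eta=0$, one has $\Theta\mathcal E=0$. Parts (i) and (ii) of
Lemma~\ref{lem:tree} give
$\Theta\mathcal T\subseteq u\times\mathcal T\subseteq\mathcal E$. Together with
\eqref{eq:theta} and Lemma~\ref{lem:eta}(ii), this shows that $\mathcal C$ is
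invariant and that $\Theta^2\mathcal C\subseteq\mathcal T+\mathcal E$. Hence
$\Theta^4\mathcal C=0$.

By Lemma~\ref{lem:eta}(i), the operator $\Delta=I-\Theta$ is therefore the
direct sum of a unipotent operator and two copies of $I-tDK$ for each
$t\in\{\pm1,\pm\iota\}$. As $S$ is a product of fields, the unipotent part has
determinant $1$. Thus $\det\Delta=\det(I-(DK)^4)^2$, which lies in $F$, and (i)
follows from Proposition~\ref{prop:top}(i).

The differences of the four values of $t$ are units. Hence the kernel of
$I-(DK)^4$ on $S^{Q_d}$ is the direct sum of the kernels of the four matrices
$I-tDK$. Its dimension over $F$ is twice that of the kernel on $F^{Q_d}$, and
$\ker\Delta$ consists of two copies of it. Proposition~\ref{prop:top}(ii) now
gives (ii).

For (iii), let $\theta$ be a vector with eigenvalue $1$ in the basis of
Lemma~\ref{lem:eta}(i). Given $\phi\in F^{Q_d}$, put $f:=\phi\otimes\theta$ and
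$\In_d(\phi):=\psi_1^{-1}(0,[0,0,f])$. Then $\langle u,f\rangle=0$ by
Lemma~\ref{lem:tree}(iii), and
\[
\Delta^{-1}f=\bigl((I-DK)^{-1}\phi\bigr)\otimes\theta\,.
\]
Given $x$ with $\psi_0(x)=(\xi,Z)$, take the component of $Z_1$ in
$\mathcal B=S^{Q_d}\otimes B$ and extract the coefficient of $\theta$. Let
$\Out_d(x)$ be its image under the projection $S=F\oplus\iota F\to F$. Since
$v\in\mathcal T$, Proposition~\ref{prop:top}(iii) proves (iii). All costs are
dominated by conversions between tree coordinates and standard coordinates.
\end{proof}

\section{Encoding a sparse matrix}
\label{sec:encoding}

The reductions in this section are Schur complements. Suppose that, after its
rows and its columns are permuted, a square matrix $H$ has blocks $H_{ij}$,
$1\le i,j\le2$, with $H_{22}$ invertible. \emph{Eliminating} $H_{22}$ leaves
$H':=H_{11}-H_{12}H_{22}^{-1}H_{21}$. Then $\det H=\pm\det H_{22}\det H'$, the
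kernels of $H$ and $H'$ are isomorphic, and $H'^{-1}$ is a submatrix of $H^{-1}$
when these inverses exist. The sign is $+$ when $H_{22}$ is a principal
submatrix.

\subsection{Removing the fourth power}

Theorem~\ref{thm:tree} involves four matrices $I-tDK$. Attaching three auxiliary
vertices to each vertex makes two of them equivalent to a prescribed matrix and
the other two invertible.

Let $K$ be a tree matrix on $Q_d$, where $d\ge1$. Let $K_\Omega$ be its
principal submatrix on a subset $\Omega\subseteq Q_d$, and let
$P\colon\Omega\to F$. On $Q_{d+6}=Q_d\times Q_6$, define the tree matrix
\[
K':=K\otimes I+\Flip_{d+1}+\cdots+\Flip_{d+6}\,.
\]
Fix $\varepsilon\in\{0,1\}$, and define $D\colon Q_{d+6}\to F$ as follows. For
$p\in\Omega$, put $i:=0$ if $|p|$ is even and $i:=3$ if $|p|$ is odd, and set
\begin{equation}\label{eq:weights}
\begin{aligned}
D(p,0)&:=2\,,&D(p,\one_{i+1})&:=1\,,\\
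D(p,\one_{i+1}+\one_{i+2})&:=-1\,,&D(p,\one_{i+3})&:=P(p)\,.
\end{aligned}
\end{equation}
Set $D(p,111111):=\varepsilon$ for every $p\in Q_d$ with $|p|$ even, and let $D$
vanish at all other vertices.

\begin{proposition}\label{prop:restricted}
Put $J:=K_\Omega+P$ and $a:=a(D,K')\in A_{d+12}$. At least one value of
$\varepsilon$ gives $q(a)\ne0$, and for such a value
\[
\det L_a=2^{24|\Omega|}q(a)^4(\det J)^8\,,\qquad
\dim\ker L_a=8\dim\ker J\,.
\]
If $J$ is invertible, then $-\frac12J^{-1}$ is the principal submatrix of
$(I-DK')^{-1}$ on $\Omega\times\{0\}$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:tree}, changing $\varepsilon$ from $0$ to $1$ adds
$2^{-d-7}2^{d-1}=2^{-8}$ to $q(a)$. So one of the two values is nonzero.

Let $\Omega'$ be the set of the $4|\Omega|$ vertices in \eqref{eq:weights}, and
let $\Omega''$ be the set of vertices assigned the value $\varepsilon$. The rows
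of $DK'$ outside $\Omega'\cup\Omega''$ vanish, and no vertex of $\Omega''$ has a
neighbor in $\Omega'\cup\Omega''$. Hence, for $t\in\{\pm1,\pm\iota\}$, the block
of $I-tDK'$ on the complement of $\Omega'$ is unitriangular, and eliminating it
leaves the principal submatrix on $\Omega'$.

Adjacent vertices of $Q_d$ have opposite parity. So the only edges within
$\Omega'$ between vertices with different first components lie in
$\Omega\times\{0\}$. With the four types of vertices ordered as in
\eqref{eq:weights}, the principal submatrix is therefore
\[
\begin{pmatrix}
I-2tK_\Omega&-2tI&0&-2tI\\
-tI&I&-tI&0\\
0&tI&I&0\\
-tP&0&0&I
\end{pmatrix}.
\]
Eliminating the identity block on the last two types leaves
\[
\begin{pmatrix}
I-2tK_\Omega-2t^2P&-2tI\\
-tI&(1+t^2)I
\end{pmatrix}.
\]
For $t=\pm\iota$, the lower right block vanishes, and the determinant is
$(-2t^2)^{|\Omega|}=2^{|\Omega|}$. For $t=\pm1$, eliminating the block $2I$
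leaves $-2(tK_\Omega+P)$. Conjugation by the diagonal matrix $(-1)^{|p|}$
carries $-K_\Omega+P$ to $J$. Consequently,
\[
\det\bigl(I-(DK')^4\bigr)=2^{6|\Omega|}(\det J)^2\,,\qquad
\dim\ker\bigl(I-(DK')^4\bigr)=2\dim\ker J\,.
\]
The two formulas now follow from Theorem~\ref{thm:tree}, and the last assertion
follows from the case $t=1$.
\end{proof}

\subsection{Chains of transfer matrices}

Call a matrix on a cube \emph{elementary} if it is the sum of a tree matrix and
a diagonal matrix. For a square matrix $C$, put
\[
\tau(C):=\begin{pmatrix}-C&-I\\I&0\end{pmatrix}.
\]
A \emph{chain} of length $\ell$ for $C$ is a sequence $C_1,\ldots,C_\ell$ of
elementary matrices with $\tau(C_\ell)\cdots\tau(C_1)=\tau(C)$. A \emph{switch}
is a permutation matrix $(1-f)+f\Flip_j$, where the function $f$ takes values in
$\{0,1\}$ and does not depend on the $j$th bit. Every switch is an involution.
Since $f$ may depend on later bits, a switch need not be elementary.

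\begin{lemma}[Rules for chains]\label{lem:chains}
Suppose that $C$ and $C'$ have chains of lengths $\ell$ and $\ell'$.
\begin{enumerate}
\item[\textup{(i)}] $C+C'$ has a chain of length $\ell+\ell'+3$.
\item[\textup{(ii)}] If $C'^2=I$, then $C'CC'$ has a chain of length
$\ell+6\ell'$.
\end{enumerate}
Moreover, every switch has a chain of length $11$.
\end{lemma}

\begin{proof}
Direct multiplication gives
\[
\tau(C)\tau(0)^3=\begin{pmatrix}I&-C\\0&I\end{pmatrix},\qquad
\tau(C)\tau(0)^3\tau(C')=\tau(C+C')\,,
\]
which proves (i). If $C'^2=I$, then
\[
\tau(C')^3=\begin{pmatrix}C'&0\\0&C'\end{pmatrix},\qquad
\tau(C')^3\tau(C)\tau(C')^3=\tau(C'CC')\,,
\]
which proves (ii). For a switch, let $\Sigma$ be the diagonal involution
$p\mapsto(-1)^{p_jf(p)}$. Then $\Sigma\Flip_j\Sigma=(1-2f)\Flip_j$, so
\begin{equation}\label{eq:switch}
(1-f)+f\Flip_j=\bigl((1-f)+\tfrac12\Flip_j\bigr)
+\Sigma\bigl(-\tfrac12\Flip_j\bigr)\Sigma\,.
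\end{equation}
The matrices $(1-f)+\frac12\Flip_j$, $-\frac12\Flip_j$, and $\Sigma$ are
elementary. Rules (i) and (ii) give a chain of length $1+(1+6)+3=11$.
\end{proof}

\begin{theorem}[Encoding theorem]\label{thm:encoding}
Let $M=\sum_{k=1}^\kappa\Pi_kD_k$ be a matrix on $Q_m$. Suppose that each $D_k$
is diagonal and that each $\Pi_k$ is given as a product of switches, with
$\lambda$ switches in total. Then there are $a\in A_n$ with $q(a)\ne0$ and maps
$\In$ and $\Out$ satisfying \textup{(i)--(iii)} of Theorem~\ref{thm:main}, where
\[
N=2^n\le2^{m+15}(4\kappa+66\lambda)^2\,.
\]
The integers $n$ and $\nu$ and the two maps are independent of the $D_k$.
Computing $a$ and applying either map cost $O(N\log N)$ operations.
\end{theorem}

\begin{proof}
\emph{A chain.} Write matrices on $Q_{m+1}$ in blocks according to the last bit,
and put
\[
C:=\begin{pmatrix}0&M^{\mathsf T}\\M&0\end{pmatrix}
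=\sum_{k=1}^\kappa(I\oplus\Pi_k)\,(D_k\Flip_{m+1})\,(I\oplus\Pi_k)^{-1}\,.
\]
Each $D_k\Flip_{m+1}$ is a tree matrix. If $G$ is a switch on $Q_m$ with
function $f$, then $I\oplus G$ is the switch on $Q_{m+1}$ with function
$p_{m+1}f$. By Lemma~\ref{lem:chains}, conjugation by a switch adds $66$ to the
length of a chain. Hence $C$ has a chain $C_1,\ldots,C_\ell$ with
$\ell\le4\kappa+66\lambda$.

\emph{A block tridiagonal matrix.} Let $J$ act on sequences $y_1,\ldots,y_\ell$
of vectors in $F^{Q_{m+1}}$ by
\[
(Jy)_i:=y_{i-1}+C_iy_i+y_{i+1}\,,\qquad y_0:=y_{\ell+1}:=0\,.
\]
The block rows $1,\ldots,\ell-1$ and block columns $2,\ldots,\ell$ form a block
unitriangular matrix. To eliminate it, impose $(Jy)_i=0$ for $i<\ell$. This says
that $\tau(C_i)$ sends $(y_i,y_{i-1})$ to $(y_{i+1},y_i)$. Then $-(Jy)_\ell$ is
the first component of $\tau(C_\ell)\cdots\tau(C_1)(y_1,0)$, which is $-Cy_1$.
The elimination therefore leaves $C$. It follows that
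\[
\det J=\pm(\det M)^2\,,\qquad\dim\ker J=2\dim\ker M\,,
\]
and that $M^{-1}$ is a submatrix of $J^{-1}$, in a fixed position, when $M$ is
invertible.

\emph{A clock.} Let $\rho$ be the least integer with $2^\rho>\ell$. List
$Q_\rho$ as $b_0,b_1,\ldots$ in the order of the binary reflected Gray code, so
that consecutive vertices are adjacent. Put
\[
w_i:=\bigl(b_{\lfloor i/2\rfloor},\,b_{\lfloor(i-1)/2\rfloor}\bigr)\in Q_{2\rho}
\qquad(1\le i\le\ell)\,.
\]
These vertices are distinct, and consecutive ones are adjacent. Conversely, two
adjacent ones have opposite parity, so they have the forms $(b_i,b_i)$ and
$(b_{j+1},b_j)$. They agree in one half, so $i\in\{j,j+1\}$ and they are
consecutive. Thus $w_1,\ldots,w_\ell$ is an induced path.

Put $d:=2\rho+m+1$, and define $K$ on $Q_d=Q_{2\rho}\times Q_{m+1}$ as follows.
The first $2\rho$ directions have coefficient $1$. The remaining coefficients
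are those of the tree part of $C_i$ on $\{w_i\}\times Q_{m+1}$, and are zero
elsewhere. Since the clock bits come first, $K$ is a tree matrix. Let
$\Omega:=\{w_1,\ldots,w_\ell\}\times Q_{m+1}$, and let $P$ be the diagonal part
of $C_i$ on $\{w_i\}\times Q_{m+1}$. Because the path is induced,
$K_\Omega+P=J$.

Proposition~\ref{prop:restricted} now gives (i), with $\nu=24|\Omega|$, and
(ii). Together with Theorem~\ref{thm:tree}(iii) it gives (iii). The map $\In$ is
a coordinate inclusion followed by $\In_{d+6}$, and $\Out$ is $-2\Out_{d+6}$
followed by a coordinate projection. Finally,
$N=2^{d+12}\le2^{m+15}\ell^2$. Writing down $K'$ and $D$, and then computing $a$
and $q(a)$ for both values of $\varepsilon$, costs $O(N\log N)$ operations.
\end{proof}

\subsection{Arbitrary sparse matrices}

The remaining ingredient is the theorem on permutation networks
\cite{Ben64,Wak68}. For $m\ge1$, every permutation matrix on $Q_m$ is a product
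of $2m-1$ switches, and these can be found in $O(m2^m)$ operations on indices.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first step bounds the number of entries in each row and column. Let
$y_1,\ldots,y_r$ be the unknowns on which $M$ acts. For each listed position
$\pi$, with entry $M_\pi$, introduce two more unknowns $\xi_\pi$ and $\zeta_\pi$
and the two linear forms
\[
\xi_\pi-\xi_{\pi'}\,,\qquad\zeta_\pi-\zeta_{\pi''}-M_\pi\xi_\pi\,.
\]
Here $\pi'$ is the preceding listed position in the same column, and
$\xi_{\pi'}$ means $y_j$ if $\pi$ is the first in column $j$. Likewise, $\pi''$
is the preceding listed position in the same row, and $\zeta_{\pi''}$ means $0$
if there is none. For each row of $M$, add the form $\zeta_\pi$ for its last
listed position $\pi$, or the zero form if it has none.

These forms are the rows of a square matrix of order at most $3s$. Its block on
the new unknowns and the first two families of forms is unitriangular, and
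eliminating that block leaves $M$. Add an identity block to obtain a matrix $M'$
of order $2^m\le6s$, with $m\ge1$. Then $\det M'=\pm\det M$, the two kernels are
isomorphic, and $M^{-1}$ is a submatrix of $M'^{-1}$ when $M$ is invertible.

Each row and column of $M'$ has at most $3$ occupied positions, so each position
shares a row or column with at most $4$ others. A greedy coloring divides the
positions into $5$ classes, each meeting every row and column at most once.
Extend each class to a permutation, giving the added positions weight zero. This
writes $M'=\sum_{k=1}^5\Pi_kD_k$, where the permutation matrices $\Pi_k$ depend
only on the positions. Apply Theorem~\ref{thm:encoding} to $M'$ with $\kappa=5$
and $\lambda=5(2m-1)$. The resulting dimension is $N=O(m^22^m)=O(s\log^2s)$.
\end{proof}

\section{The complexity of division and of zero divisors}
\label{sec:complexity}

\subsection{Division}

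A \emph{linear circuit} is a sequence of gates, each computing an $F$-linear
combination of at most two inputs or earlier gates. The following standard
conversion of a circuit to a matrix is of the kind used by Valiant \cite{Val79}.

\begin{lemma}\label{lem:circuit}
Suppose that a matrix $M$ of order $r$ is computed by a linear circuit with $s$
gates. Then $M$ is obtained by eliminating a unitriangular block from a sparse
matrix of size $r+3s$ that can be read off from the circuit.
\end{lemma}

\begin{proof}
Take one unknown for each input and each gate. For each gate take the form that
subtracts from its unknown the combination it computes, and for each output take
the corresponding unknown. The gate forms are unitriangular in the gate
unknowns, and eliminating them evaluates the circuit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equivalence}]
Given a sparse matrix $M$ of size $s$, construct $a$ by Theorem~\ref{thm:main}.
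Since $q(a)\ne0$, this element is nonzero. By (ii), it is a zero divisor exactly
when $M$ is singular, and $\dim\ker L_a$ determines the rank of $M$. By (iii),
if $M$ is invertible, the solution of $My=b$ is $\Out(x)$, where $ax=\In(b)$.
Each sparse problem thus reduces to one instance of the corresponding problem in
dimension $O(s\log^2s)$, with $O(s\log^3s)$ further operations.

Conversely, fix $a\in A_n$. Evaluate $ax$ by \eqref{eq:scalar-imaginary} and
\eqref{eq:split-product}, representing elements of $S$ by pairs of elements of
$F$. This is the two-call recursion of \cite{Lem26a}: a product in $V_j^S$ takes
two products in $V_{j-1}^S$ and $O(2^j)$ further operations. The quantities that
depend on $a$ alone are computed in $O(N\log N)$ operations. What remains is a
linear circuit in $x$ with $O(N\log N)$ gates. Lemma~\ref{lem:circuit} gives a
sparse matrix of size $O(N\log N)$ whose kernel is isomorphic to $\ker L_a$, and
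whose inverse, if it exists, contains $L_a^{-1}$ as a submatrix. Each problem in
$A_n$ thus reduces to one instance of the corresponding sparse problem, after
testing whether $a=0$. Both reductions are deterministic, so they apply to
either kind of algorithm.
\end{proof}

The same two steps apply to any matrix with a small circuit. In particular, they
apply to left multiplication in any other algebra with a fast bilinear
multiplication algorithm.

\begin{corollary}[Matrices given by circuits]\label{cor:circuits}
Let $M$ be an invertible matrix of order $r$ over $F$, given by a linear circuit
with $s\ge\max(r,2)$ gates. Then $My=b$ can be solved by one division in $A_n$,
where $N=O(s\log^2s)$, and $O(s\log^3s)$ further operations.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to the sparse matrix of Lemma~\ref{lem:circuit}.
\end{proof}

\subsection{The determinant}

Let $\omega$ be the exponent of matrix multiplication over $F$.

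\begin{corollary}\label{cor:omega}
Let $F$ be an infinite field of characteristic different from $2$, and let
$\alpha\ge1$. If the polynomial $a\mapsto\det L_a$ on $A_n$ has division-free
arithmetic circuits of size $\widetilde O(N^\alpha)$, then $\omega\le2\alpha$.
In particular, such circuits of quasilinear size would imply $\omega=2$.
\end{corollary}

\begin{proof}
Let $M=(m_{ij})$ be a matrix of indeterminates of order $r$, and apply
Theorem~\ref{thm:main} over the field $F(m_{ij})$ with $s=r^2$. Once
$\varepsilon$ is fixed, the construction of $a$ is a straight-line program over
$F$. Composing it with the assumed circuit and dividing by $2^\nu q(a)^4$
computes $\Psi:=(\det M)^{16}$ in $\widetilde O(r^{2\alpha})$ arithmetic
operations. By the Baur--Strassen theorem \cite{BS83}, all first partial
derivatives of a rational function can be computed at a constant multiple of its
cost. Since
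\[
(M^{-1})_{ji}=\frac1{16\Psi}\,\frac{\partial\Psi}{\partial m_{ij}}\,,
\]
the generic matrix of order $r$ can be inverted in $\widetilde O(r^{2\alpha})$
operations. The exponent of matrix inversion is $\omega$
\cite[Chapter~16]{BCS97}.
\end{proof}

\subsection{Zero divisors with few terms}

Singularity of succinctly represented matrices is known to be $\PSPACE$-complete;
see \cite{GKP13}. The argument below uses the usual passage through the
configuration graph of a machine. It produces matrices of a special form, for
which the element of Theorem~\ref{thm:encoding} has few nonzero coordinates.

\begin{proof}[Proof of Theorem~\ref{thm:pspace}]
\emph{Membership.} By \eqref{eq:product}, $e_ie_j=\pm e_{i\oplus j}$, where
$\oplus$ is bitwise addition, and the sign is found in $n$ steps of the
recursion. Each entry of the integer matrix $L_a$ can therefore be computed from
its row and column indices in polynomial time. The determinant of an integer
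matrix, and its residue modulo a fixed prime, can be computed in space
polylogarithmic in the length of the matrix \cite{Ber84,Bor77}. Recomputing each
entry when it is needed decides in polynomial space whether $\det L_a$ vanishes
in $F$. Whether $a=0$ is read off from the input.

\emph{A partial map.} Fix a language in $\PSPACE$ and a deterministic machine
deciding it in polynomial space. Fix an input. Below, ``polynomial'' and
``logarithmic'' refer to its length. Encode configurations by strings of
polynomially many bits, say $k$, and let each halting configuration be its own
successor. The machine then halts within $2^k-1$ steps from its initial
configuration $c_0$. On pairs $(c,t)$ with $c\in Q_k$ and $0\le t<2^k$, define
\[
\varphi(c,t):=
\begin{cases}
(\text{successor of }c,\;t+1)&\text{if }t<2^k-1\,,\\
(c_0,0)&\text{if }t=2^k-1\text{ and }c\text{ is accepting}\,,
\end{cases}
\]
and leave $\varphi$ undefined otherwise. Every periodic orbit contains
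$(c_0,0)$, so $\varphi$ has a periodic point exactly when the input is accepted.

Construct in polynomial time a Boolean circuit, with gates of fan-in at most $2$,
that computes $\varphi$ and a flag indicating whether it is defined. Allocate
one bit to each input and each gate. Consider the program that evaluates the
gates in order, stops if the flag is off, copies the output gates to the input
bits one at a time, and starts again. It has polynomially many instructions, say
$R$, and each involves at most $3$ of the allocated bits. Its states, including
an instruction counter of $\lceil\log_2R\rceil$ bits, form a cube $Q_m$. One step
is a partial map $\Phi$ on $Q_m$, undefined at unused values of the counter.

In a complete pass, every gate bit is written before it is read. A pass
therefore applies $\varphi$ to the input bits, whatever the other bits held at
its start. So $\Phi$ has an infinite orbit exactly when $\varphi$ does. As both
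sets are finite, $\Phi$ has a periodic point exactly when the input is accepted.

\emph{A matrix.} Let $E$ be the matrix on $Q_m$ that sends the basis vector at
$p$ to the basis vector at $\Phi(p)$, or to zero if $\Phi(p)$ is undefined. Put
$M:=I-E$. If $\Phi$ has no periodic point, then $E$ is nilpotent and $M$ is
invertible. Otherwise $M$ annihilates the indicator vector of a periodic orbit.
Thus $M$ is singular over $F$ exactly when the input is accepted.

Fix the counter and the at most $3$ bits involved in the current instruction. On
the resulting subcube, $\Phi$ is either undefined or a translation. Hence
\[
M=\sum_{i=1}^\kappa\Pi_iD_i\,,\qquad\kappa\le8R+1\,,
\]
where each $\Pi_i$ is a product of at most $m$ of the switches $\Flip_j$, and
each $D_i$ takes values in $\{0,\pm1\}$ and depends on logarithmically many
bits. Let $a\in A_n$ be the element given by Theorem~\ref{thm:encoding}. It is a
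zero divisor exactly when the input is accepted. The chain length $\ell$ and the
level $n$ are polynomial, and the clock has logarithmically many bits.

\emph{The coordinates of $a$.} It remains to list the nonzero coordinates of $a$
in polynomial time. The whole construction takes place over
$\Z[\frac12,\iota]$. Call a function on a cube \emph{short} if its nonzero Walsh
coefficients can be listed in polynomial time. An explicitly given function of
logarithmically many bits is short. Shortness is preserved by sums of
polynomially many terms, by multiplication by a character $(-1)^{c\cdot p}$, and
by composition with a given affine bijection.

By the proof of Theorem~\ref{thm:encoding} and \eqref{eq:switch}, every member
of the chain is one of
\[
0\,,\quad D_i\Flip_{m+1}\,,\quad(1-p_{m+1})+\tfrac12\Flip_j\,,\quad
-\tfrac12\Flip_j\,,\quad(-1)^{p_jp_{m+1}}\,.
\]
Each coefficient $\gamma_j$ of $K'$ is thus a constant or a sum, over the $\ell$
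clock values, of functions of logarithmically many bits. The function $D$ of
Proposition~\ref{prop:restricted} is a sum of polynomially many such functions,
each multiplied by one of the parity indicators $\frac12(1\pm(-1)^{|p|})$. So all
the $\gamma_j$ and $D$ are short.

The maps $g$ and $\neg$ are affine bijections. By \eqref{eq:uv}, the scalars of
$v$ at each depth form a short function, and the leaves of $u$ are a short
function times $\eta$. Lemma~\ref{lem:walsh} then lists the nonzero standard
coordinates of $u$ and $v$ in polynomial time. Inverting \eqref{eq:split} twice
gives those of $z=[-u,1,v]$ and of $a=[z,0,\sigma z]$. This list also gives
$q(a)$, and hence a value of $\varepsilon$ for which $q(a)\ne0$ in $F$. Finally,
multiplication by a power of $2$ clears the denominators without changing
whether $a$ is a zero divisor.
\end{proof}

\section{Outlook and future work}
\label{sec:outlook}

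Theorem~\ref{thm:equivalence} identifies the exponent of division in the
standard tower with that of sparse linear systems, but it does not determine
their common value. The reduction is asymptotic and its constants are large, so
it says nothing about division in the dimensions benchmarked in \cite{Lem26a}.
It would be useful to find broad classes of elements for which division is
quasilinear, and to know how far the factor $\log^2s$ in Theorem~\ref{thm:main}
can be reduced.

Only the doubling parameters $-1$ and characteristic different from $2$ are
treated here. For other parameters the split coordinates exist after a scalar
extension, and the remaining task is to make the element $a$ rational over the
base field. The results also concern exact arithmetic. Transferring them to
approximate division over $\R$ would require a bound on the condition number of
$L_a$ in terms of that of $M$.

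\section{Statements and disclosures}
\label{sec:disclosures}

This paper was written by an AI system. The proofs use no computer calculation
and have not been checked by machine. No implementation accompanies the paper.

\end{document}
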